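\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
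\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conc}{conc}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\cl}{cl}

\title{Concave Upper Bounds on Box Domains:\\
a Volume Trichotomy for Sums of Convex Terms,\\
and a Sharp Constant for Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a convex cost $f$ is switched on and off by an indicator variable, the volume of the perspective relaxation depends on a concave upper bound for $f$. On a box the best bound is the concave envelope, which is explicit for supermodular $f$ but intractable in general. We study how closely efficiently computable bounds can approach its volume when $f$ is a nonnegative combination of affine substitutions into a fixed convex function $h:\R^m\to\R$, with at most $r$ variables in each term.

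Every non-affine $h$ falls into one of three classes, according to the growth of its second differences. In the first, a semidefinite bound of polynomial size loses only a constant factor. For smooth univariate $h$, this class is characterized by $h''$ being a Muckenhoupt $A_1$ weight. In the second, the same bound loses a factor that is at most polynomial in $r$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this factor is unbounded and is optimal up to a constant depending on $h$. In the third, which contains the exponential function, term-by-term envelopes lose $O(2^r/r)$, and under the same assumption a loss of $\Omega(2^r/r^2)$ is unavoidable. The lower bounds also hold, as NP-hardness results, for estimating the volume of the convex hull and the cut-off ratio.

For convex quadratics on a $d$-dimensional box, we prove that Shor's bound loses a factor of at most $\pi^3/16\approx1.938$. This constant is sharp, and $o(d)$ levels of the Lasserre hierarchy do not improve it.
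\end{abstract}

\section{Introduction}

Many mixed-integer nonlinear models contain a binary variable $z$ that either switches off a group of $d$ activities or confines their levels $\bx$ to a box $Q$, where they incur a convex cost $f(\bx)$. Xu and Lee \cite{XLbox} compared the perspective and na\"ive relaxations of this disjunction by volume. Both relaxations need a concave function $\mu\ge f$ on $Q$, and the outcome of the comparison depends on it. Spatial branch-and-bound needs the same object whenever it relaxes an equation $y=f(\bx)$.

Xu and Lee treat $(\bc^\top\bx)^q$ and $e^{\bc^\top\bx}-1$ with $\bc>0$. These functions are supermodular, so their concave envelopes are known. Their paper leaves open how to bound convex functions that are not supermodular. The difficulty appears as soon as we add terms whose coefficients have conflicting signs, as happens in regression and in geometric programming. We determine, for each type of convex term, how much volume an efficiently computable bound for such a sum must lose.

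\paragraph{Key definitions.}
Let $f:\R^d\to\R$ be convex, let $Q\subset\R^d_{\ge0}\setminus\{\bzero\}$ be a full-dimensional box, and let $\mu$ be a concave upper bound for $f$ on $Q$. The \emph{perspective relaxation} is
\[
P(f,Q,\mu):=\cl\{(\bx,y,z):\ 0<z\le1,\ \bx\in zQ,\ zf(\bx/z)\le y\le z\mu(\bx/z)\}.
\]
If $f(\bzero)=0$, replacing $zf(\bx/z)$ by $f(\bx)$ gives the \emph{na\"ive relaxation} $P^0(f,Q,\mu)$. The \emph{cut-off amount} is $\Delta:=\vol P^0-\vol P$, and the \emph{cut-off ratio} is $\Delta/\vol P^0$. The least possible $\mu$ is the concave envelope $\conc f$. With this choice, $P$ is the convex hull of the origin and the points $(\bx,f(\bx),1)$, $\bx\in Q$, and we call its volume the \emph{hull volume}. We say that $\mu$ \emph{has factor $\rho$} if $\vol P(f,Q,\mu)$ is at most $\rho$ times the hull volume.

An \emph{atom} is a convex, non-affine function $h:\R^m\to\R$. The class $\cF_r(h)$ consists of the functions
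\begin{equation}\label{eq:class}
f(\bx)=\alpha_0+\sum_{k=1}^n\alpha_k\,h(\bC_k\bx+\bb_k),\qquad\alpha_1,\dots,\alpha_n\ge0,
\end{equation}
in which each $\bC_k\in\R^{m\times d}$ has at most $r$ nonzero columns. The atom is fixed, while $d$ and $n$ are arbitrary. For the na\"ive relaxation, $\alpha_0$ is chosen so that $f(\bzero)=0$.

The \emph{second difference} of $h$ is
\[
\delta_h(\bt,\by):=h(\bt+\by)+h(\bt-\by)-2h(\bt).
\]
As a function of $\by$ it is even, convex and zero at $\bzero$, so it is nondecreasing along rays. For $\Lambda\ge1$, let $\kappa(h,\Lambda)$ be the least $\kappa$ such that
\begin{equation}\label{eq:kappa}
\delta_h(\bt,\lambda\by)\le\kappa\,\lambda^2\,\delta_h(\bt,\by)\qquad\text{for all }\bt,\by\in\R^m\text{ and }1\le\lambda\le\Lambda,
\end{equation}
or $\infty$ if there is none. Put $\kappa(h):=\sup_\Lambda\kappa(h,\Lambda)\in[1,\infty]$. We call $h$ \emph{doubling} if $\kappa(h,2)<\infty$.

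\paragraph{Background.}
Comparing relaxations by volume goes back to \cite{LM}. For the perspective relaxation (see \cite{GL}), it was carried out on intervals in \cite{LSS}, on simplices in \cite{XLsimplex}, and on boxes in \cite{XLbox}, which uses the envelopes of supermodular functions from \cite{TRX}. Separable overestimators of a single convex ridge function are studied in \cite{ZVHC}. Pointwise comparisons of term-by-term relaxations with envelopes of multilinear functions appear in \cite{LNL,BDKMR}, and \cite{Ans} compares volumes of linear and semidefinite relaxations for two variables.

The closest complexity results that we know concern the maximum of $f$. The $\ell_\infty\to\ell_q$ norm of a matrix can be approximated within a constant for $q\le2$ \cite{Nes2}, and this is NP-hard for $q>2$ \cite{BV}. The role of type and cotype in such problems is developed in \cite{BLN}. For homogeneous convex quadratics, Nesterov \cite{Nes} proved that the semidefinite bound on the maximum is within $\pi/2$. For Boolean constraints on $r$ variables, the best approximation factor has order $2^r/r$ \cite{CMM,Chan}. We borrow several tools from this literature and identify them where they are used. Our subject is the integral of the envelope, for an arbitrary atom.

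\paragraph{Organization and contributions.}
In Section~\ref{sec:basics}, we prove a lower bound on the hull volume whose constant does not depend on $d$, $n$ or $r$. In Section~\ref{sec:bounds}, we use it to analyze a linear and a semidefinite upper bound. In Section~\ref{sec:hard}, we prove hardness results for fixed $r\ge3$. Together these give the following trichotomy, where $c_h>0$ depends only on $h$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
atom & factor attained & hard for every factor below\\\hline
$\kappa(h)<\infty$ & $544\,m^2\kappa(h)$, for all $r$ & $\kappa(h)/16$, for $r$ large enough\\
doubling, $\kappa(h)=\infty$ & $544\,m^2\kappa(h,16\sqrt r)$ & $c_h\,\kappa(h,16\sqrt r)$\\
not doubling & $16\,m\,2^r/(r+1)$ & $2^{r-1}/(r(r+1))$
\end{tabular}
\end{center}
Here ``hard'' means that estimating the hull volume or its cut-off ratio within that factor is NP-hard, and that no concave upper bound with that factor can be evaluated in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $h(t)=|t|^q$, the threshold has order $1/(q-1)$ when $1<q\le2$ and order $r^{q/2-1}$ for fixed $q>2$. The exponential, logistic and hinge functions belong to the last row.

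In Section~\ref{sec:quad}, we prove that Shor's bound has factor $\pi^3/16$ for every convex quadratic on every box. We also show, with no complexity assumption, that this is the exact worst-case factor of the Lasserre hierarchy at any level $o(d)$. Section~\ref{sec:conc} lists what remains open.

\paragraph{Notation.}
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\circ$ is the entrywise product. We put $B:=[-1,1]^d$. Unless it has been fixed, $\bx$ under an expectation is uniform on the box. The vector $\bxi$ always has independent uniform $\pm1$ entries.

\section{Basics}\label{sec:basics}

Define
\[
\gap(f,\mu):=\E[\mu(\bx)-f(\bx)],\qquad\gap(f):=\gap(f,\conc f).
\]
By \cite[Theorem 2.1 and Corollary 2.3]{XLbox},
\begin{equation}\label{eq:vol}
\vol P(f,Q,\mu)=\frac{\vol Q}{d+2}\gap(f,\mu),\qquad
\Delta=\frac{\vol Q}{d+2}\,\E\Big[f(\bx)-\frac{f(Z\bx)}{Z}\Big],
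\end{equation}
where $Z$ is independent of $\bx$ and has density $(d+2)z^{d+1}$ on $[0,1]$. So $\mu$ has factor $\rho$ exactly when $\gap(f,\mu)\le\rho\gap(f)$. Since $\Delta\ge0$ does not depend on $\mu$, the cut-off ratios for $\mu$ and for $\conc f$ then also agree within a factor $\rho$.

Translating and scaling coordinates preserves gaps and preserves $\cF_r(h)$. We therefore work on $B$, except when we discuss $\Delta$. We use the standard formula
\begin{equation}\label{eq:env}
\conc f(\bx)=\max\{\E f(\bv):\ \bv\text{ is a random point of }B\text{ with }\E\bv=\bx\}.
\end{equation}
By convexity, the maximum is attained by a random vertex.

We need two classical inequalities. Let $K:=\pi/(2\ln(1+\sqrt2))<1.783$.

\begin{lemma}\label{lem:round}
Let $\psi,\psi_1,\dots,\psi_n:\R^d\to\R$ be even and convex, and let $\bu,\bu_1,\dots,\bu_n\in\R^d$ have norm at most $1$.
\begin{enumerate}
\item[(a)] $\psi(\bu/\sqrt2)\le\E\psi(\bxi)$.
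\item[(b)] If the rows of $\bR\in\R^{d\times d}$ have norm at most $1$, then
$\sum_k\psi_k(\bR\bu_k/K)\le\max_{\bv\in B}\sum_k\psi_k(\bv)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\bg^\top\bv+\beta$ be an affine minorant of $\psi$ that is exact at $\bu/\sqrt2$. As $\psi$ is even, $\psi(\bv)\ge|\bg^\top\bv|+\beta$. Now apply the Khintchine inequality $\E|\bg^\top\bxi|\ge\|\bg\|/\sqrt2$ \cite{Sza}.

(b) Krivine's rounding scheme \cite{Kri} (see also \cite{AN}) gives random signs $v_1,\dots,v_d$ and $\eta_1,\dots,\eta_n$ with $\E[\eta_kv_i]=(\bR\bu_k)_i/K$ for all $i,k$. It is usually stated for unit vectors, and shorter vectors can be padded with mutually orthogonal coordinates. Then $\E\psi_k(\bv)=\E\psi_k(\eta_k\bv)\ge\psi_k(\bR\bu_k/K)$, and we sum over $k$.
\end{proof}

The gap is a difference of two averages. The next lemma shows that they cannot nearly cancel when each term has small rank, however many variables it involves.

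\begin{lemma}\label{lem:contract}
Let $\psi:\R^m\to\R$ be even and convex with $\psi(\bzero)=0$. For every $\bC\in\R^{m\times d}$,
\[
\E\psi(\bC\bx)\le\Big(1-\frac1{16m}\Big)\E\psi(\bC\bxi).
\]
\end{lemma}
\begin{proof}
The function $\Psi(\bu):=\E\psi(\bC(\bxi\circ\bu))$ is convex and even in each coordinate, so it is coordinatewise nondecreasing on $\R^d_{\ge0}$. Let $\omega(p)$ be its mean at a random $0/1$ vector whose entries are independently $1$ with probability $p$. Then $\omega$ is nondecreasing and $\omega(1)=\E\psi(\bC\bxi)$.

Write $\bx=\bxi\circ\bu$ with $\bu$ uniform on $[0,1]^d$. The vector $\bu$ is the average, over $p\in[0,1]$, of the indicator vector of $\{i:u_i>1-p\}$. Jensen's inequality gives
\[
\E\psi(\bC\bx)\le\int_0^1\omega(p)\,dp.
\]
So it suffices to prove $\omega(1/L)\le\omega(1)/2$ for $L:=8m$.

Assign the columns of $\bC$ independently and uniformly to $L$ classes. Let $\by_j$ be the sum of the columns in class $j$, signed by $\bxi$, and let $\bY:=[\by_1,\dots,\by_L]$. Then $\E\psi(\by_j)=\omega(1/L)$. Given $\bY$, put $M:=\E\psi(\bY\bxi')$, where $\bxi'$ consists of $L$ new independent signs. Then $\E M=\omega(1)$.

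Let $\boldsymbol\Pi$ be the orthogonal projector onto the row space of $\bY$, and put $s_j:=\sqrt2\,\|\boldsymbol\Pi\be_j\|$. We have $\by_j=\bY\boldsymbol\Pi\be_j$ and $\sum_js_j^2\le2m$. We claim that $\psi(\by_j)\le s_jM$. If $s_j\ge1$, this follows from $\psi(\by_j)\le M$, which is Jensen's inequality. If $s_j=0$, then $\by_j=\bzero$. If $0<s_j<1$, convexity and Lemma~\ref{lem:round}(a) give
\[
\psi(\by_j)\le s_j\,\psi(\bY\boldsymbol\Pi\be_j/s_j)\le s_jM.
\]
Therefore $\frac1L\sum_j\psi(\by_j)\le\sqrt{2m/L}\,M=M/2$. Taking expectations finishes the proof.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $f$ have the form \eqref{eq:class}, and put $F(\bv):=\frac12\delta_f(\bzero,\bv)$. Then
\[
\gap(f)\ge\frac1{16m}\max\Big\{\E F(\bxi),\ \max_{\bv\in B}F(\bv/2)\Big\}.
\]
\end{proposition}
\begin{proof}
Put $I:=\E\conc f(\bx)-f(\bzero)$. Rounding the coordinates of $\bx$ independently in \eqref{eq:env} gives $I\ge\E f(\bxi)-f(\bzero)=\E F(\bxi)$. By Lemma~\ref{lem:contract}, applied to each term of $F$,
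\[
\E f(\bx)-f(\bzero)=\E F(\bx)\le\Big(1-\frac1{16m}\Big)\E F(\bxi)\le\Big(1-\frac1{16m}\Big)I.
\]
Hence $\gap(f)\ge I/(16m)$. It remains to show $I\ge F(\bv/2)$ for $\bv\in B$. With $u_i:=1-|x_i|$, the points $\bx\pm\bu\circ\bv$ lie in $B$ and have means $\pm\bv/2$. By \eqref{eq:env} and Jensen's inequality,
\[
\E\conc f(\bx)\ge\tfrac12\E\big[f(\bx+\bu\circ\bv)+f(\bx-\bu\circ\bv)\big]\ge\tfrac12\big[f(\bv/2)+f(-\bv/2)\big].\qedhere
\]
\end{proof}

\section{Two computable upper bounds}\label{sec:bounds}

\subsection{Term-by-term envelopes}

Let $\mu_{\rm T}$ be $\alpha_0$ plus the sum of the concave envelopes of the $n$ terms in \eqref{eq:class}. By \eqref{eq:env}, it is the value of a linear program with at most $2^r$ variables per term.

\begin{theorem}\label{thm:lp}
For every atom $h$ and every $f\in\cF_r(h)$, the bound $\mu_{\rm T}$ has factor $16m\,2^r/(r+1)$.
\end{theorem}
\begin{proof}
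Consider a term in $s\le r$ variables. Subtracting an affine minorant that is exact at $\bzero$ leaves its gap unchanged and gives a function $\phi\ge0$. A random vertex of $[-1,1]^s$ with mean $\bx$ equals a given vertex $\bw$ with probability at most $\min_i(1+w_ix_i)/2$. The average of this minimum over $\bx$ is $1/(s+1)$. Thus
\[
\gap(\phi)\le\E\conc\phi(\bx)\le\frac{2^s}{s+1}\E\phi(\bxi)\le\frac{2^r}{r+1}\E\phi(\bxi).
\]
Summing over the terms gives $\gap(f,\mu_{\rm T})\le\frac{2^r}{r+1}\E F(\bxi)$, and Proposition~\ref{prop:lower} applies.
\end{proof}

\subsection{A semidefinite bound}

We now couple the terms through one matrix of second moments. First we normalize them. Absorb constant terms into $\alpha_0$, and let $m_k\ge1$ be the rank of $\bC_k$. Let $\bT_k$ consist of $m_k$ columns of $\bC_k$ that span a parallelotope of largest $m_k$-dimensional volume. Then $\bC_k=\bT_k\bA_k$, where $\bA_k\in\R^{m_k\times d}$ contains an identity submatrix of order $m_k$ and has at most $r$ nonzero columns. By Cramer's rule, its entries lie in $[-1,1]$. Put
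\[
h_k(\by):=\alpha_kh(\bT_k\by+\bb_k),\qquad\cY_k:=\mathbb Z^{m_k}\cap\bA_k[-2,2]^d.
\]
Then $f(\bx)=\alpha_0+\sum_kh_k(\bA_k\bx)$ and $|\cY_k|\le(4r+1)^m$. For $\bx\in B$, define
\begin{equation}\label{eq:sdp}
\begin{aligned}
\mu_{\rm S}(\bx):=\alpha_0+\max\ &\sum_k\sum_{\by\in\cY_k}p_{k\by}\,h_k(\by)\\
\text{s.t. }&p_{k\by}\ge0,\quad\sum_\by p_{k\by}=1,\quad\sum_\by p_{k\by}\,\by=\bA_k\bx&&\text{for all }k,\\
&\sum_\by p_{k\by}\,\by\by^\top\preceq\bA_k\bX\bA_k^\top&&\text{for all }k,\\
&\bX\succeq\tfrac14\bI,\quad X_{ii}\le\tfrac54&&\text{for all }i.
\end{aligned}
\end{equation}
For fixed $m$, the size of this program is polynomial in $n$ and $d$, even when $r=d$.

\begin{theorem}\label{thm:sdp}
For every atom $h$ and every $f\in\cF_r(h)$, the function $\mu_{\rm S}$ is a concave upper bound for $f$ on $B$. If $\kappa:=\kappa(h,16\sqrt r)$ is finite, then
\[
\gap(f)\le\gap(f,\mu_{\rm S})\le\mu_{\rm S}(\bzero)-f(\bzero)\le544\,m^2\kappa\,\gap(f).
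\]
\end{theorem}
\begin{proof}
Fix $\bx\in B$. Round the coordinates of $\bA_k\bx$ independently to neighboring integers, preserving their means, and call the result $\by_k$. Because $\bA_k$ contains an identity submatrix, $\by_k\in\cY_k$ and
\[
\E\by_k\by_k^\top\preceq\bA_k\bx\bx^\top\bA_k^\top+\tfrac14\bI\preceq\bA_k\big(\bx\bx^\top+\tfrac14\bI\big)\bA_k^\top.
\]
So the laws of the $\by_k$, with $\bX:=\bx\bx^\top+\frac14\bI$, are feasible in \eqref{eq:sdp}. Jensen's inequality gives $\mu_{\rm S}(\bx)\ge f(\bx)$. The constraints are jointly convex in $(\bx,p,\bX)$, so $\mu_{\rm S}$ is concave. In particular $\E\mu_{\rm S}(\bx)\le\mu_{\rm S}(\bzero)$, while $\E f(\bx)\ge f(\bzero)$. This proves the first two inequalities.

For the third, take an optimal solution $(p,\bX)$ at $\bx=\bzero$, and now let $\by_k$ have law $p_k$. Put $\psi_k(\by):=\frac12\delta_{h_k}(\bzero,\by)$, so that $F(\bv)=\sum_k\psi_k(\bA_k\bv)$. Since $\E\by_k=\bzero$, we have $\E h_k(-\by_k)\ge h_k(\bzero)$. Hence
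\begin{equation}\label{eq:s1}
\mu_{\rm S}(\bzero)-f(\bzero)\le2\sum_k\E\psi_k(\by_k).
\end{equation}

Let $\bR:=(\frac45\bX)^{1/2}$. Its rows have norm at most $1$, and $\bR\succeq\bI/\sqrt5$. Define
\[
M_k:=\max_{\|\bu\|\le1}\psi_k\Big(\frac{\bA_k\bR\bu}{2K}\Big).
\]
Apply Lemma~\ref{lem:round}(b) to the functions $\bv\mapsto\psi_k(\bA_k\bv/2)$, and then use Proposition~\ref{prop:lower}. This gives
\begin{equation}\label{eq:s2}
\sum_kM_k\le\max_{\bv\in B}F(\bv/2)\le16m\gap(f).
\end{equation}

For $\by\in\cY_k$, let $\bu(\by)$ be the solution of $\bA_k\bR\bu=\by$ of least norm, and put $\lambda(\by):=2K\|\bu(\by)\|$. We can write $\by=\bA_k\bv$ with $\|\bv\|\le2\sqrt r$. Therefore
\[
\lambda(\by)\le2K\|\bR^{-1}\bv\|\le4\sqrt5\,K\sqrt r\le16\sqrt r.
\]
Moreover, $\by$ is $\lambda(\by)$ times a point at which $\psi_k\le M_k$. Using monotonicity along rays if $\lambda(\by)\le1$, and \eqref{eq:kappa} otherwise, we get $\psi_k(\by)\le(1+\kappa\lambda(\by)^2)M_k$.

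Finally, $\|\bu(\by)\|^2=\frac54\by^\top(\bA_k\bX\bA_k^\top)^{-1}\by$. The second-moment constraint in \eqref{eq:sdp} thus yields $\E\lambda(\by_k)^2\le5K^2m\le16m$. So $\E\psi_k(\by_k)\le17m\kappa M_k$. With \eqref{eq:s1} and \eqref{eq:s2}, this gives the constant $2\cdot17\cdot16=544$.
\end{proof}

\begin{remark}\label{rem:compute}
The atom enters \eqref{eq:sdp} only through polynomially many values in the objective. The feasible region is bounded. At an interior point $\bx$, adding $(1-\max_ix_i^2)\bI$ to the matrix $\bx\bx^\top+\frac14\bI$ makes all matrix inequalities strict. Hence, given those values of $h$, the ellipsoid method evaluates $\mu_{\rm S}$ at rational interior points to any prescribed accuracy in polynomial time. Theorem~\ref{thm:sdp} also shows that one semidefinite program estimates the hull volume, with no integration.
\end{remark}

\section{Limits on computable upper bounds}\label{sec:hard}

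In this section $h$ and $r$ are fixed. An input consists of a rational box and rational data $\alpha_k,\bC_k,\bb_k$ for $k\ge1$. To \emph{estimate a quantity $V$ within $\rho$} is to output a number in $[V,\rho V]$.

\begin{definition}
For $\rho\ge1$, the class $\cF_r(h)$ is \emph{$\rho$-hard} if the following all hold.
\begin{enumerate}
\item[(i)] It is NP-hard to estimate the hull volume within $\rho$.
\item[(ii)] It is NP-hard to estimate the cut-off ratio for $\mu=\conc f$ within $\rho$.
\item[(iii)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, one cannot assign to each input a concave upper bound with factor $\rho$ that can be evaluated from the input in polynomial time, at rational interior points and to any fixed additive accuracy.
\end{enumerate}
\end{definition}

\subsection{The reduction}

A \emph{literal} is an expression $\pm v_i$. An \emph{instance} is an explicitly given probability distribution on $r$-tuples of literals, where each tuple uses $r$ distinct variables. Let $N_r$ be the least power of two exceeding $r$, so $N_r\le2r$.

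\begin{theorem}[Chan \cite{Chan}]\label{thm:chan}
For fixed $r\ge3$ and $\varepsilon>0$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item \textup{Yes:} for some $\bv^*\in\{\pm1\}^d$, a random tuple evaluates to $\bone$ with probability at least $1/N_r-\varepsilon$.
\item \textup{No:} for every $\bv\in\{\pm1\}^d$, the value of a random tuple is within total variation distance $\varepsilon$ of the uniform distribution on $\{\pm1\}^r$.
\end{itemize}
\end{theorem}

For $r=N_r-1$, this is Chan's theorem for the Hadamard predicate, in the form recorded in \cite[Theorem 18]{Mar}. For other $r$, keep the first $r$ literals of each tuple.

\begin{lemma}\label{lem:reduce}
Let $r\ge3$ and $H(\theta):=\delta_h(\bt,\theta\by)$ for some $\bt,\by$. Let $\bar\xi_r$ be the average of $r$ independent uniform signs, and put
\[
a:=\E H(\bar\xi_r),\qquad b:=\frac1{r+1}\sum_{j=0}^rH\Big(\frac{2j}r-1\Big).
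\]
Then $b\ge H(1/2)$. If $\rho\ge1$ and $\rho N_r\,a<b$, then $\cF_r(h)$ is $\rho$-hard.
\end{lemma}
\begin{proof}
If $U$ is uniform on $[0,1]$ and $J$ is binomial with parameters $r$ and $U$, then $J$ is uniform on $\{0,\dots,r\}$. Two applications of Jensen's inequality give $b\ge\E H(|2U-1|)\ge H(1/2)$.

Suppose that $\rho N_ra<b$. Then $H(1)>0$, and by continuity we may take $\bt,\by$ rational. Choose $0<\varepsilon<2^{-r-1}$ so small that
\[
a':=a+\varepsilon H(1)\quad\text{and}\quad b':=(1/N_r-\varepsilon)\,b\quad\text{satisfy}\quad\rho a'<b'.
\]
Given an instance with random tuple $(s_1v_{i_1},\dots,s_rv_{i_r})$, define
\[
f(\bx):=\E_{\rm tuple}\,H\Big(\frac1r\sum_{j=1}^rs_jx_{i_j}\Big).
\]
Then $f\in\cF_r(h)$ and $0\le f\le H(1)$ on $B$. The mean $a_0$ of $f$ on $B$ does not depend on the instance, and $0\le a_0\le a$.

In the No case, $f\le a'$ at every vertex, so $\conc f\le a'$. In the Yes case, we round with one common threshold, as in Kuhn's triangulation. Set $v_i:=v_i^*$ if $(1-v_i^*x_i)/2\le U$, and $v_i:=-v_i^*$ otherwise. Given $\bx$, this vertex has mean $\bx$. Now let $\bx$ be random too, and consider a tuple that evaluates to $\bone$ at $\bv^*$. The number of its literals that equal $1$ at $\bv$ has the law of $J$. Since $H\ge0$, formula \eqref{eq:env} gives $\E\conc f(\bx)\ge b'$. Thus
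\begin{equation}\label{eq:gaps}
\text{No: }\gap(f)\le g_0:=a'-a_0,\qquad\text{Yes: }\gap(f)\ge g_1:=b'-a_0,
\end{equation}
and $g_1>\rho g_0>0$. Translating $B$ to $Q:=[1,3]^d$ and using \eqref{eq:vol} proves (i).

For (iii), let $\mu$ have factor $\rho$. Its mean is at most $a_0+\rho g_0$ in the No case and at least $a_0+g_1$ in the Yes case. In both cases the mean is at most the constant $a_0+\rho H(1)$. A nonnegative concave function on $B$ is at most $d+1$ times its mean, as one sees by inscribing a cone under its graph. So $0\le\mu\le O(d)$, and $O(d^2)$ random evaluations distinguish the cases with probability at least $2/3$. Sample points with $O(\log d)$ bits per coordinate suffice. Indeed, $\mu$ is $O(d/\eta)$-Lipschitz on $(1-\eta)B$, and the rest of $B$ has relative volume at most $d\eta$.

For (ii), translate to $Q$ and subtract the value at the origin. By \eqref{eq:vol}, the cut-off ratio is $\zeta/(\zeta+\gap(f))$, where $\zeta:=\E[f(\bx)-f(Z\bx)/Z]$. We add unused variables to make $d$ large, which does not change $\gap(f)$.

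A tuple with sign pattern $\bs$ now contributes $\phi(\bx)=H(\theta)-H(\theta_0)$, where
\[
\theta:=\frac1r\sum_js_j(x_{i_j}-2),\qquad\theta_0:=-\frac2r\sum_js_j.
\]
Since $\phi$ is Lipschitz on $[0,3]^r$ and vanishes at the origin, $\E[\phi(\bx)-\phi(z\bx)/z]$ is bounded for $z\in(0,1]$. By dominated convergence it equals $(\zeta_\bs+o(1))(1-z)$ as $z\to1$, where
\[
\zeta_\bs:=\E\big[H(\theta_0)-H(\theta)+H'(\theta)(\theta-\theta_0)\big]\ge H(\theta_0)\ge0.
\]
Here we used $\E H'(\theta)=0$ and $\theta H'(\theta)\ge H(\theta)$. There are finitely many patterns, and $\E(1-Z)=1/(d+3)$. Hence $(d+3)\zeta=\E_{\rm tuple}\,\zeta_\bs+o(1)$ as $d\to\infty$, uniformly over instances.

We may assume that the pattern $\bs=\bone$ has probability at least $2^{-r-1}$, because otherwise the assignment $\bv=\bone$ rules out the No case. As $\zeta_\bone\ge H(2)>0$, the mean of $\zeta_\bs$ is bounded away from zero. Fixed rational approximations of the constants $\zeta_\bs$ therefore determine $\zeta$ to any desired constant relative accuracy once $d$ is large. By \eqref{eq:gaps}, the cut-off ratio is at least $\zeta/(\zeta+g_0)$ in the No case and at most $\zeta/(\zeta+g_1)$ in the Yes case. Since $\zeta\to0$, the quotient of these thresholds tends to $g_1/g_0>\rho$. This proves (ii).
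\end{proof}

Up to weights and names of variables, the terms in this reduction come from a fixed finite list. So the hardness is not caused by the cost of evaluating $h$.

\subsection{The trichotomy}

\begin{theorem}\label{thm:hard}
Let $h$ be an atom and let $\rho\ge1$.
\begin{enumerate}
\item[(a)] If $\rho<\kappa(h)/16$, then $\cF_r(h)$ is $\rho$-hard for all sufficiently large $r$.
\item[(b)] If $h$ is doubling, then $\kappa(h,\Lambda)$ is bounded by a polynomial in $\Lambda$. There is also $c_h>0$, depending only on $\kappa(h,2)$, such that $\cF_r(h)$ is $\rho$-hard whenever $r\ge3$ and $\rho<c_h\,\kappa(h,16\sqrt r)$.
\item[(c)] If $h$ is not doubling, then $\cF_r(h)$ is $\rho$-hard whenever $r\ge3$ and $\rho<2^{r-1}/(r(r+1))$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we verify the condition of Lemma~\ref{lem:reduce}. Note that hardness of $\cF_r(h)$ passes to all larger $r$.

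(a) Choose $\bt,\by$ and $\lambda\ge1$ with $\delta_h(\bt,\lambda\by)>16\rho\lambda^2\delta_h(\bt,\by)$. Put $g(s):=h(\bt+s\by)$. For $w\ge0$,
\begin{equation}\label{eq:kernel}
\delta_g(s,w)=\int(w-|u-s|)_+\,dg'(u).
\end{equation}
At almost every $s$, the convex function $g$ has a second-order expansion, in which $g''(s)$ is the density of the absolutely continuous part of $dg'$. Since $\int(1-|u|)_+\,du=1$, some such $s\in(-1,1)$ has $g''(s)\le\delta_g(0,1)$.

Take $H(\theta):=\delta_g(s,4\lambda\theta)$. Comparing kernels in \eqref{eq:kernel}, we get
\[
b\ge H(1/2)=\delta_g(s,2\lambda)\ge\delta_g(0,\lambda)>16\rho\lambda^2g''(s).
\]
The quotient $H(\theta)/\theta^2$ is bounded for $0<|\theta|\le1$ and tends to $16\lambda^2g''(s)$ as $\theta\to0$. Also $\bar\xi_r\to0$ in probability, $\E[r\bar\xi_r^2]=1$ and $\E[r^2\bar\xi_r^4]\le3$. Hence $ra\to16\lambda^2g''(s)$. For $r=2^j-1$ we have $N_r=r+1$, so $\rho N_ra<b$ when $j$ is large.

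(b) Put $D:=4\kappa(h,2)$ and $p:=\log_2D\ge2$. Iterating $\delta_h(\bt,2\by)\le D\delta_h(\bt,\by)$ gives
\begin{equation}\label{eq:doubling}
\delta_h(\bt,s\by)\le D(1+|s|^p)\,\delta_h(\bt,\by)\qquad(s\in\R).
\end{equation}
Thus $\kappa(h,\Lambda)\le2D\Lambda^{p-2}$. Define
\[
c_h^{-1}:=8D\,\sup_{j\ge1}\E\big(1+|32\sqrt j\,\bar\xi_j|^p\big),
\]
which is finite by the Khintchine inequality.

Suppose that $\rho<c_h\kappa(h,16\sqrt r)$. Choose $\bt,\by$ and $1\le\lambda\le16\sqrt r$ with $c_h\delta_h(\bt,\lambda\by)>\rho\lambda^2\delta_h(\bt,\by)$. Put $r':=\min\{r,\lceil3\lambda^2\rceil\}$. Then $3\le r'\le4\lambda^2$ and $\lambda\le16\sqrt{r'}$. We apply Lemma~\ref{lem:reduce} with $r'$ and $H(\theta):=\delta_h(\bt,2\lambda\theta\by)$. By \eqref{eq:doubling}, $a\le\delta_h(\bt,\by)/(8c_h)$. Since $N_{r'}\le8\lambda^2$,
\[
\rho N_{r'}a\le\rho\lambda^2\delta_h(\bt,\by)/c_h<\delta_h(\bt,\lambda\by)=H(1/2)\le b.
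\]

(c) For every $M\ge1$ there are $\bt,\by$ with $\delta_h(\bt,\by)>M\delta_h(\bt,(1-2/r)\by)$. Otherwise, iterating the reverse inequality $j$ times, where $(1-2/r)^j\le1/2$, would show that $h$ is doubling. Take $H(\theta):=\delta_h(\bt,\theta\by)$. Unless all $r$ signs agree, $|\bar\xi_r|\le1-2/r$. Therefore
\[
a\le\big(2^{1-r}+1/M\big)H(1),\qquad b\ge\frac{2H(1)}{r+1}>0.
\]
As $N_r\le2r$, we get $\rho N_ra<b$ for large $M$.
\end{proof}

Theorems~\ref{thm:lp}, \ref{thm:sdp} and \ref{thm:hard} give the table in the introduction. With Remark~\ref{rem:compute}, they also give the following characterization.

\begin{corollary}
Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and that the atom $h$ can be evaluated in polynomial time. The functions \eqref{eq:class} have concave upper bounds on boxes that can be evaluated in polynomial time, with a factor independent of $d$, $n$ and $r$, if and only if $\kappa(h)<\infty$.
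\end{corollary}

For univariate atoms, this is a familiar condition from harmonic analysis. The Muckenhoupt $A_1$ characteristic $[w]$ of a function $w\ge0$ is the least $C\le\infty$ such that, on every bounded interval, the average of $w$ is at most $C$ times its essential infimum \cite{Muc}.

\begin{proposition}\label{prop:A1}
If $h:\R\to\R$ is an atom and $h'$ is locally absolutely continuous, then $\frac14[h'']\le\kappa(h)\le2[h'']$.
\end{proposition}
\begin{proof}
Suppose that $[h'']<\infty$. Let $y>0$, $\lambda\ge1$ and $I:=[t-\lambda y,t+\lambda y]$. By \eqref{eq:kernel},
\[
\delta_h(t,\lambda y)\le\lambda y\int_Ih''\le2\lambda^2y^2\,[h'']\operatorname*{ess\,inf}_Ih''\le2[h'']\lambda^2\delta_h(t,y).
\]
Conversely, suppose that $\kappa(h)<\infty$, and let $I$ be an interval of length $L$. In \eqref{eq:kappa}, let $y\to0$ with $\lambda y=2L$. For almost every $t\in I$, this gives $L\int_Ih''\le\delta_h(t,2L)\le4\kappa(h)L^2h''(t)$.
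\end{proof}

\begin{example}[Powers of linear forms]
Let $h(t):=|t|^q$. For $1<q\le2$, direct integration gives $1/(q-1)\le[h'']\le2/(q-1)$. So the threshold has order $1/(q-1)$, with no restriction on $r$. For $q>2$, the second difference is within constant factors, depending on $q$, of $y^2(|t|+|y|)^{q-2}$. Thus $h$ is doubling and $\kappa(h,\Lambda)$ has order $\Lambda^{q-2}$. The threshold then has order $r^{q/2-1}$. In particular, it is linear in $r$ for sums of fourth powers.
\end{example}

\begin{example}[Exponential and loss functions]
For $h(t):=e^t$, the quotient $\delta_h(t,2y)/\delta_h(t,y)=2+2\cosh y$ is unbounded. For $h(t):=\log(1+e^t)$, it is unbounded along $t=-2y\to-\infty$. For $|t|$, $\max\{t,0\}$ and the Huber loss, there are $t,y$ with $\delta_h(t,y)=0<\delta_h(t,2y)$. None of these atoms is doubling. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficiently computable bound improves the worst-case factor of term-by-term envelopes by more than $O(r)$.
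\end{example}

\section{Convex quadratics}\label{sec:quad}

For quadratics we can find the exact worst-case factor of the standard semidefinite bounds. Affine terms do not affect gaps, so let $f(\bx):=\bx^\top\bA\bx$ with $\bA\succeq0$, on $B$.

A \emph{level-$\ell$ pseudo-expectation} is a linear functional $\pE$ on polynomials in $\bv$ of degree at most $2\ell$, taken modulo the relations $v_i^2=1$, such that $\pE1=1$ and $\pE p^2\ge0$ whenever $\deg p\le\ell$. The Lasserre hierarchy \cite{Las} gives the concave upper bounds
\[
\mu_\ell(\bx):=\max\{\pE f(\bv):\ \pE\text{ has level }\ell,\ \pE\bv=\bx\},\qquad\mu_1\ge\mu_2\ge\dots\ge\mu_d=\conc f.
\]
The first of them is Shor's bound,
\[
\mu_1(\bx)=\max\{\langle\bA,\bX\rangle:\ \bX\succeq\bx\bx^\top,\ X_{ii}=1\text{ for all }i\}.
\]
Level $3$ already implies the McCormick and triangle inequalities.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $x\in(-1,1)$, put
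\[
\sigma(x):=\sqrt{1-x^2},\qquad\tau(x):=\Phi^{-1}\Big(\frac{1-x}2\Big),\qquad\gamma(x):=2\varphi(\tau(x)).
\]
Then $\gamma'=\tau$ and $\tau'=-1/\gamma$. If $x$ is uniform, then $\tau(x)$ is standard normal, and
\begin{equation}\label{eq:means}
\E\sigma(x)=\frac\pi4,\qquad\E\gamma(x)=2\int\varphi^2=\frac1{\sqrt\pi},\qquad\E[x\tau(x)]=-\frac1{\sqrt\pi}.
\end{equation}
The last identity follows from the second by integration by parts. We apply these functions to vectors entrywise.

\begin{theorem}\label{thm:shor}
For every convex quadratic $f$ on a box of any dimension,
\[
\gap(f,\mu_1)\le\frac{\pi^3}{16}\gap(f).
\]
\end{theorem}
\begin{proof}
Define
\[
\Gamma(\bw):=\max\{\bw^\top(\bA\circ\bR)\bw:\ \bR\succeq0,\ R_{ii}=1\text{ for all }i\}.
\]
Since $\bA\circ\bR\succeq0$, the function $\Gamma$ is convex, and it is homogeneous of degree two. In Shor's bound, $\bX-\bx\bx^\top$ ranges over the positive semidefinite matrices with diagonal entries $\sigma(x_i)^2$. Hence
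\begin{equation}\label{eq:q1}
\mu_1(\bx)-f(\bx)=\Gamma(\sigma(\bx)).
\end{equation}

To bound the envelope from below, we combine threshold rounding, as in \cite{RT}, with Rietz's projection argument \cite{Rie,AN}. Fix an interior point $\bx$ and a feasible $\bR$, and let $\bg\sim N(\bzero,\bR)$. The signs $v_i:=\operatorname{sgn}(g_i-\tau(x_i))$ satisfy $\E v_i=x_i$ and $\E[v_ig_j]=\gamma(x_i)R_{ij}$. So $\bv-\bx-\gamma(\bx)\circ\bg$ is uncorrelated with $\bg$, and the covariance matrix of $\bv$ dominates that of $\gamma(\bx)\circ\bg$. Using \eqref{eq:env} and maximizing over $\bR$, we obtain
\begin{equation}\label{eq:q2}
\conc f(\bx)-f(\bx)\ge\Gamma(\gamma(\bx)).
\end{equation}

The quotient $\sigma/\gamma$ is unbounded, so we compare these two functions in distribution. By \eqref{eq:means}, the even functions $\hat\sigma:=4\sigma/\pi$ and $\hat\gamma:=\sqrt\pi\,\gamma$ both have mean $1$. Put $W:=\hat\gamma^2-\hat\sigma^2$. Then
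\[
W''=2\pi(\tau^2-1)+32/\pi^2
\]
is increasing on $[0,1)$. Also $W'(0)=0$, and $W(x)\to0$ as $x\to1$. Thus $W'$ is convex, and $W$ first decreases and then increases to $0$. Consequently there is an $x_0$ such that $\hat\gamma\ge\hat\sigma$ for $|x|<x_0$ and $\hat\gamma\le\hat\sigma$ for $|x|>x_0$.

We now use the single-crossing argument of \cite{KN}. Let $\Theta:\R\to\R$ be convex, with right derivative $\Theta'$. Because $\hat\sigma$ decreases in $|x|$,
\[
\Theta(\hat\gamma)-\Theta(\hat\sigma)\ge\Theta'(\hat\sigma)\,(\hat\gamma-\hat\sigma)\ge\Theta'(\hat\sigma(x_0))\,(\hat\gamma-\hat\sigma).
\]
The right-hand side has mean zero, so $\E\Theta(\hat\sigma(x))\le\E\Theta(\hat\gamma(x))$. The coordinates of $\bx$ are independent, so we can apply this to $\Gamma$ one coordinate at a time. By \eqref{eq:q1} and \eqref{eq:q2},
\[
\gap(f,\mu_1)=\frac{\pi^2}{16}\E\Gamma(\hat\sigma(\bx))\le\frac{\pi^2}{16}\E\Gamma(\hat\gamma(\bx))=\frac{\pi^3}{16}\E\Gamma(\gamma(\bx))\le\frac{\pi^3}{16}\gap(f).\qedhere
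\]
\end{proof}

\begin{remark}
No constant factor holds pointwise. Take $f(\bx):=(\sum_i2^ix_i)^2$ and the point $x_i:=2\cdot4^{-i}-1$. By \eqref{eq:q1}, $\mu_1(\bx)-f(\bx)=(\sum_i2^i\sigma(x_i))^2\ge3d^2$. Every random vertex with mean $\bx$ has $\operatorname{Cov}(v_i,v_j)\le4\cdot4^{-\max\{i,j\}}$. So $\conc f(\bx)-f(\bx)\le4\sum_{i,j}2^{-|i-j|}\le12d$.
\end{remark}

\begin{theorem}\label{thm:lasserre}
For every $\varepsilon>0$ there is an $\eta>0$ such that, for infinitely many $d$, some convex quadratic $f$ on $[-1,1]^d$ satisfies
\[
\gap(f,\mu_\ell)>\Big(\frac{\pi^3}{16}-\varepsilon\Big)\gap(f)\qquad\text{for all }1\le\ell\le\eta d.
\]
\end{theorem}
\begin{proof}
Fix integers $s\ge2$ and $L\ge1$. Put $k:=2^s-1$ and $d:=Ln$, where $n$ is large. Independently for $i=1,\dots,d$, choose a uniform $k$-subset $J_i$ of $\{1,\dots,n\}$. Let $\bu_i\in\R^n$ have independent $N(0,1/k)$ entries on $J_i$ and zeros elsewhere. Define
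\begin{equation}\label{eq:random}
f(\bx):=n\,\Big\|\frac1d\sum_{i=1}^dx_i\bu_i\Big\|^2.
\end{equation}
Lemmas~\ref{lem:small} and \ref{lem:large} in the Appendix show that, on average over this choice,
\[
\E\gap(f)\le\Big(\frac1{\sqrt\pi}+\frac{16}{\sqrt L}\Big)^2,\qquad
\E\gap(f,\mu_{\lfloor\eta d\rfloor})\ge c(s)^2-o(1)\quad(n\to\infty).
\]
Here $\eta=\eta(s,L)>0$, and $c(s)\to\pi/4$ as $s\to\infty$. Choose $s$ and $L$ large. For all large $n$, the difference $\gap(f,\mu_{\lfloor\eta d\rfloor})-(\pi^3/16-\varepsilon)\gap(f)$ then has positive mean, so it is positive for some $f$. Lower levels can only have larger gaps.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

We have measured the volume that is lost when the concave envelope on a box is replaced by a bound that can be computed.
\begin{itemize}
\item For sums built from one atom, the growth of its second differences decides whether the loss is constant, polynomial or exponential in the number of variables per term. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
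\item The cut-off ratio, whose asymptotic behavior is explicit for one exponential term \cite{XLbox}, is NP-hard to estimate within any constant for sums of such terms with mixed signs.
\item For convex quadratics, the worst-case factor of Shor's bound is exactly $\pi^3/16$. Adding McCormick inequalities, triangle inequalities or $o(d)$ Lasserre levels leaves it unchanged.
\end{itemize}
Some questions remain. For atoms that are not doubling, our upper and lower bounds differ by a factor of order $r$. We made no effort to optimize the constant $544m^2$. Finally, we have not shown that $\pi^3/16$ is optimal among all concave bounds that can be evaluated in polynomial time.

\begin{thebibliography}{99}\small

\bibitem{AN} N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35, 2006.

\bibitem{Ans} K. M. Anstreicher. Semidefinite programming versus the reformulation-linearization technique for nonconvex quadratically constrained quadratic programming. \emph{J. Global Optim.} 43, 2009.

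\bibitem{BV} A. Bhaskara and A. Vijayaraghavan. Approximating matrix $p$-norms. \emph{SODA}, 2011.

\bibitem{BLN} V. Bhattiprolu, E. Lee and A. Naor. A framework for quadratic form maximization over convex sets through nonconvex relaxations. \emph{STOC}, 2021.

\bibitem{BDKMR} N. Boland, S. S. Dey, T. Kalinowski, M. Molinaro and F. Rigterink. Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. \emph{Math. Program.} 162, 2017.

\bibitem{Chan} S. O. Chan. Approximation resistance from pairwise-independent subgroups. \emph{J. ACM} 63(3), 2016.

\bibitem{CMM} M. Charikar, K. Makarychev and Y. Makarychev. Near-optimal algorithms for maximum constraint satisfaction problems. \emph{ACM Trans. Algorithms} 5(3), 2009.

\bibitem{Gri} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.} 259, 2001.

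\bibitem{GL} O. G\"unl\"uk and J. Linderoth. Perspective reformulations of mixed integer nonlinear programs with indicator variables. \emph{Math. Program.} 124, 2010.

\bibitem{KN} S. Karlin and A. Novikoff. Generalized convex inequalities. \emph{Pacific J. Math.} 13, 1963.

\bibitem{Kri} J.-L. Krivine. Sur la constante de Grothendieck. \emph{C. R. Acad. Sci. Paris} 284, 1977.

\bibitem{Las} J. B. Lasserre. An explicit exact SDP relaxation for nonlinear 0-1 programs. \emph{IPCO}, 2001.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LM} J. Lee and W. D. Morris, Jr. Geometric comparison of combinatorial polytopes. \emph{Discrete Appl. Math.} 55, 1994.

\bibitem{LSS} J. Lee, D. Skipper and E. Speakman. Gaining or losing perspective. arXiv:2001.01435, 2020.

\bibitem{LNL} J. Luedtke, M. Namazifar and J. Linderoth. Some results on the strength of relaxations of multilinear functions. \emph{Math. Program.} 136, 2012.

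\bibitem{Mar} B. Martinsson. On the NP-hardness approximation curve for Max-2Lin(2). arXiv:2408.04832, 2024.

\bibitem{Muc} B. Muckenhoupt. Weighted norm inequalities for the Hardy maximal function. \emph{Trans. Amer. Math. Soc.} 165, 1972.

\bibitem{Nes} Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9, 1998.

\bibitem{Nes2} Yu. Nesterov. Global quadratic optimization via conic relaxation. CORE Discussion Paper, 1998.

\bibitem{RT} P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.

\bibitem{Rie} R. E. Rietz. A proof of the Grothendieck inequality. \emph{Israel J. Math.} 19, 1974.

\bibitem{Sch} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.

\bibitem{Sza} S. J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.} 58, 1976.

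\bibitem{TRX} M. Tawarmalani, J.-P. P. Richard and C. Xiong. Explicit convex and concave envelopes through polyhedral subdivisions. \emph{Math. Program.} 138, 2013.

\bibitem{Tul} M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. \emph{STOC}, 2009.

\bibitem{XLsimplex} L. Xu and J. Lee. Gaining or losing perspective for convex multivariate functions on a simplex. arXiv:2201.07150, 2022.

\bibitem{XLbox} L. Xu and J. Lee. Gaining or losing perspective for convex multivariate functions on box domains. arXiv:2404.07010, 2024.

\bibitem{ZVHC} Y. Zha, M. E. Villanueva, B. Houska and B. Chachuat. Relaxation via separable estimators: arithmetic and implementation. arXiv:2605.10854, 2026.

\end{thebibliography}

\appendix
\section{Appendix: The two gaps of the random quadratic}

Throughout, $f$ is the random function \eqref{eq:random}. Note that $\E\bu_i\bu_i^\top=\bI/n$.

\begin{lemma}\label{lem:small}
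$\E\gap(f)\le(1/\sqrt\pi+16/\sqrt L)^2$.
\end{lemma}
\begin{proof}
For $\bw\in\R^n$ and $\theta\in\R$, put
\[
z_i:=\bu_i^\top\bw-\theta\tau(x_i),\qquad
T(\bw,\theta):=\frac1d\sum_i\big(|z_i|-x_iz_i\big),\qquad
\nu(\bw,\theta):=\sqrt{\|\bw\|^2/n+\theta^2}.
\]
Let $\bar T(\bw,\theta)$ be the mean of $T(\bw,\theta)$ over the independent pairs $(\bu_i,x_i)$. Given $J_i$, the variable $z_i$ is centered Gaussian, and its overall variance is $\nu^2$. By Jensen's inequality and \eqref{eq:means},
\[
\bar T(\bw,1)\le\sqrt{2/\pi}\;\nu(\bw,1)-1/\sqrt\pi.
\]

Put $\Xi:=\sup_{\nu\le1}|T-\bar T|$. The maps $z\mapsto|z|-x_iz$ are $2$-Lipschitz and vanish at $0$. Symmetrization and the contraction principle for Rademacher averages \cite[Lemma 6.3 and Theorem 4.12]{LT} each cost a factor $2$ in the $L^2$ norm. They give
\[
\E\,\Xi^2\le64\,\E\sup_{\nu\le1}\Big(\frac1d\sum_i\xi_iz_i\Big)^2
=64\,\E\Big\|\frac1d\sum_i\xi_i\big(\sqrt n\,\bu_i,\tau(x_i)\big)\Big\|^2
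=\frac{64(n+1)}d\le\frac{128}L.
\]

Now fix the $\bu_i$ and an interior point $\bx$ with $G:=\conc f(\bx)-f(\bx)>0$. Let $\bv$ be an optimal random vertex in \eqref{eq:env}, and put
\[
\by:=\frac1d\sum_i(v_i-x_i)\bu_i,\qquad\bw:=\frac{n\by}{\sqrt G}.
\]
With expectations over $\bv$ only, $G=n\E\|\by\|^2$. So $\E\|\bw\|^2=n$ and $\E\nu(\bw,1)\le\sqrt2$. Since $\E(v_i-x_i)=0$ and $|v_i|=1$,
\[
\sqrt G=\E\,\by^\top\bw=\E\,\frac1d\sum_i(v_i-x_i)\big(\bu_i^\top\bw-\tau(x_i)\big)\le\E\,T(\bw,1).
\]
Both $T$ and $\bar T$ are positively homogeneous, so $T\le\bar T+\Xi\nu$ everywhere. Hence
\[
\sqrt G\le\big(\sqrt{2/\pi}+\Xi\big)\sqrt2-1/\sqrt\pi=1/\sqrt\pi+\sqrt2\,\Xi.
\]
This also holds when $G=0$. Taking $L^2$ norms over the $\bu_i$ and $\bx$ proves the lemma.
\end{proof}

For the lower bound, we use the pseudo-expectation for parity constraints of Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}, applied to Hadamard codes as in \cite{Tul}. The additional difficulty is that $f$ is fixed before the means $\bx$ are drawn. We handle it by matching the Gaussian entries of $\bu_i$ with the Fourier coefficients of a random Boolean function of mean $x_i$.

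\begin{lemma}\label{lem:large}
There are constants $c(s)\ge0$, tending to $\pi/4$ as $s\to\infty$, with the following property. For fixed $s$ and $L$, there is an $\eta>0$ such that $\E\gap(f,\mu_{\lfloor\eta d\rfloor})\ge c(s)^2-o(1)$ as $n\to\infty$.
\end{lemma}
\begin{proof}
\emph{Matching.} Given $\bx$, let $\psi_i:\mathbb F_2^s\to\{\pm1\}$ have independent values with mean $x_i$. Its Fourier coefficients are $\hat\psi_i(\beta):=2^{-s}\sum_\alpha(-1)^{\alpha\cdot\beta}\psi_i(\alpha)$. Choose a bijection $\beta_i:J_i\to\mathbb F_2^s\setminus\{0\}$ that maximizes
\[
c_i:=\sum_{j\in J_i}u_{ij}\,\hat\psi_i(\beta_i(j)).
\]
This bijection pairs the two lists in sorted order. The variable $c_i$ is independent of the sets $J_1,\dots,J_d$. Put $c(s):=\E c_i$. A fixed bijection would give mean zero, so $c(s)\ge0$.

Fix $x_i\in(-1,1)$ and let $s\to\infty$. For $\beta\ne0$, the variables $2^{s/2}\hat\psi_i(\beta)/\sigma(x_i)$ have mean $0$, variance $1$ and bounded fourth moments. All pairs of distinct such variables have the same joint law, by linear symmetry of $\mathbb F_2^s$. By the central limit theorem, this law tends to that of two independent standard normals. Chebyshev's inequality shows that their empirical distribution function tends to $\Phi$ pointwise in probability. By the bound on fourth moments, their empirical quantile function $q_1$ satisfies
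\[
\E\int_0^1(q_1-\Phi^{-1})^2\to0.
\]
The same holds for the empirical quantile function $q_2$ of the numbers $\sqrt k\,u_{ij}$, $j\in J_i$. Since
\[
c_i=\sigma(x_i)\sqrt{k/2^s}\int_0^1q_1q_2,
\]
we get $\E[c_i\mid x_i]\to\sigma(x_i)$. By Parseval's identity $|c_i|\le\|\bu_i\|$, so $|\E[c_i\mid x_i]|\le1$. Dominated convergence gives $c(s)\to\pi/4$.

\emph{Expansion.} Now fix $s$ and $L$. We claim that, for some $\eta_0>0$ and with probability $1-o(1)$, every $t\le t^*:=\lfloor\eta_0n\rfloor$ of the sets $J_i$ have a union of size at least $kt-9t/8$.

Reveal the $kt$ elements of $t$ given sets one at a time. Each repeats an earlier element with conditional probability at most $2kt/n$. If $2k\eta_0\le1$, the probability that the claim fails is therefore at most
\[
\sum_{t=1}^{t^*}\binom{Ln}{t}2^{kt}\Big(\frac{2kt}n\Big)^{9t/8}\le\sum_{t=1}^{t^*}\Big(C\Big(\frac tn\Big)^{1/8}\Big)^t,\qquad C:=eL2^k(2k)^{9/8}.
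\]
This is $o(1)$ when $C\eta_0^{1/8}\le1/2$. Call $i$ \emph{good} if $|J_i\cap J_{i'}|\le1$ for all $i'\ne i$. Each $i$ is good with probability $1-O(1/n)$.

\emph{The pseudo-expectation.} Suppose that the expansion property holds, and fix $\bx$ and all $\bu_i$ and $\psi_i$. A \emph{check} of a good index $i$ is a nonempty set $T\subseteq J_i$ with $\sum_{j\in T}\beta_i(j)=0$. Every check has at least three elements. The symmetric difference of two checks of $i$ is empty or is again a check of $i$.

Call a set \emph{derivable} if it is the symmetric difference of checks of $t$ distinct good indices, one check for each, where $0\le t\le t^*$. Each repeated element removes at most two from the total size of these checks. So the set has at least
\begin{equation}\label{eq:width}
3t-2\cdot\frac{9t}8=\frac{3t}4
\end{equation}
elements. This has two consequences.
\begin{enumerate}
\item[(A)] If $S,S'$ are derivable and $|S|+|S'|\le3t^*/4$, then $S\triangle S'$ is derivable. Indeed, by \eqref{eq:width} the two derivations together use at most $t^*$ indices.
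\item[(B)] No set of size $1$ or $2$ is derivable. Indeed, \eqref{eq:width} would force $t\le2$. One check has at least three elements, and checks of two distinct good indices have a symmetric difference of size at least four.
\end{enumerate}

Put $\ell:=\lfloor t^*/8\rfloor$. Introduce variables $w_1,\dots,w_n$ with $w_j^2=1$. For $|S|\le2\ell$, define $\pE\prod_{j\in S}w_j$ to be $1$ if $S$ is derivable and $0$ otherwise. By (A), derivability of $S\triangle S'$ is an equivalence relation on sets of size at most $\ell$. The moment matrix is therefore block diagonal with all-ones blocks, so $\pE$ has level $\ell$. By (B), $\pE\bw=\bzero$ and $\pE\bw\bw^\top=\bI$.

Substitute
\[
v_i:=\hat\psi_i(0)+\sum_{j\in J_i}\hat\psi_i(\beta_i(j))\,w_j\quad\text{if $i$ is good},\qquad v_i:=\psi_i(0)\quad\text{otherwise}.
\]
We verify that this respects $v_i^2=1$. Let $i$ be good, and let $j\ne j'$ lie in $J_i$. There is a check $\{j,j',j''\}$ with $\beta_i(j'')=\beta_i(j)+\beta_i(j')$. For large $n$, (A) gives $\pE[w_jw_{j'}p]=\pE[w_{j''}p]$ whenever $\deg p\le2\ell-2$. So under $\pE$, the variables $w_j$ with $j\in J_i$ multiply like the characters $\beta_i(j)$. As $\psi_i^2=1$, it follows that $\pE[v_i^2p]=\pE p$. The substitution is affine, so it yields a level-$\ell$ pseudo-expectation in $\bv$.

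\emph{The value.} Put $\by:=\frac1d\sum_i(v_i-x_i)\bu_i$, so that $f(\bv-\bx)=n\|\by\|^2$. The first two moments of $\bw$ give $\pE\,\by^\top\bw=\frac1d\sum_{i\text{ good}}c_i$. Expanding $\pE\|\sqrt n\,\by-c(s)\bw/\sqrt n\|^2\ge0$, we obtain
\[
\pE f(\bv-\bx)\ge\frac{2c(s)}d\sum_{i\text{ good}}c_i-c(s)^2.
\]
Average these pseudo-expectations in $\bv$ over the functions $\psi_i$. The average has level $\ell$ and mean exactly $\bx$. Its value on $f(\bv-\bx)$ is therefore at most $\mu_\ell(\bx)-f(\bx)$.

Finally, average over $\bx$ and the $\bu_i$, using $\mu_\ell\ge f$ when expansion fails. Expansion and goodness depend only on the sets $J_i$, so they are independent of the $c_i$. We conclude that
\[
\E\gap(f,\mu_\ell)\ge2c(s)^2(1-o(1))-c(s)^2.
\]
The lemma follows with $\eta:=\eta_0/(9L)$.
\end{proof}

\end{document}
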